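# Universality of SGLD Beyond Logarithmic Time: When Two Moments Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact analyses of high-dimensional training usually assume Gaussian data, and rely on universality to cover other distributions with the same mean and variance. For general non-convex losses, the known error bounds grow at least exponentially with training time. They therefore stop by time $\log d$ in dimension $d$, which is the time needed to leave a saddle from a random start.

We prove universality over polynomial time for Stochastic Gradient Langevin Dynamics (SGLD), with sample size proportional to $d$. The data entries may be discrete and skewed, and nothing is assumed about convexity or convergence. The joint law of all overlaps along the trajectory is within $d^{\varepsilon}\big(|\kappa|\,\mathrm{sk}(\Theta)S^{3/2}+S^3/\sqrt d\big)$ of its Gaussian counterpart in total variation, up to a constant. Here $S$ is one plus the product of inverse temperature and training time, $\kappa$ is the third moment of the data, and $\mathrm{sk}(\Theta)$ measures the first and third moments of the teacher's coordinates. For a teacher drawn from a symmetric prior, two moments thus suffice up to time $d^{1/6-\varepsilon}$. The term $|\kappa|\,\mathrm{sk}(\Theta)$ is a real obstruction: it can change the expected test risk by a constant within $\lceil\log_2 d\rceil$ steps.

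## 1 Introduction

Much of what is known about the training of high-dimensional non-convex models comes from calculations with Gaussian data. Their wider relevance rests on universality, the principle that test and training errors depend on the data only through its first two moments. This principle is well established for a bounded number of iterations.

Many phenomena of interest take longer. A random initialization has overlap $d^{-1/2}$ with the target, and even exponential growth needs time of order $\log d$ to make this overlap visible. The same growth amplifies the error between two data distributions, so a direct comparison of trajectories breaks down on this time scale. Han (2025b) lists the combination of long-time validity and universality as an open problem for iterative algorithms.

We address the universality question for SGLD when the sample size $n$ is proportional to $d$. The data matrix $X\in\mathbb R^{n\times d}$ has rows $x_i$ and i.i.d. entries of law $\mu$, with mean $0$, variance $1$ and third moment $\kappa$. Labels depend on a teacher $\Theta\in\mathbb R^{d\times k_0}$. The model has first-layer weights $W\in\mathbb R^{d\times k}$ and further parameters $a\in\mathbb R^{k_1}$. Write $z_{t,i}=(W_t,\Theta)^\top x_i/\sqrt d$ for the preactivations. For $0\le t<N$, the updates are

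$$
\begin{aligned}
W_{t+1}&=(1-\eta_t\lambda)W_t-\frac{\eta_t}{\sqrt d}\sum_{i=1}^n x_i\,\psi_{t,i}(z_{t,i},a_t)^\top+\sqrt{\frac{2\eta_t}{\beta}}\;\Xi_t,\\
a_{t+1}&=(1-\eta_t\lambda)a_t-\frac{\eta_t}{d}\sum_{i=1}^n\varphi_{t,i}(z_{t,i},a_t)+\sqrt{\frac{2\eta_t}{\beta d}}\;\xi_t .
\end{aligned}\tag{1}
$$

Here $W_0,\Xi_t,\xi_t$ have independent standard Gaussian entries, and $a_0$ is fixed.

Split $z=(u,u^*)$ into its student and teacher parts. If $\psi=\nabla_u\ell$ and $\varphi=\nabla_a\ell$, then (1) is SGLD with weight decay on $\sum_i\ell(z_i,a)$, in the variables $(W,\sqrt d\,a)$. The dependence on $(t,i)$ accommodates label noise and minibatches of size proportional to $d$.

We compare two data distributions through the *summary* of the run,

$$
\mathcal G=\Big(\,d^{-1}W_t^\top W_{t'},\;\; d^{-1}\Theta^\top W_t,\;\; a_t\,\Big)_{0\le t,t'\le N}.
$$

These are the usual order parameters of mean-field theory. Let $\theta_j$ be the rows of $\Theta$, and set

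$$
T=\sum_{t<N}\eta_t,\qquad S=1+\beta T,\qquad 
\mathrm{sk}(\Theta)=\Big|\frac1d\sum_j\theta_j\Big|+\Big|\frac1d\sum_j\theta_j^{\otimes3}\Big| .
$$

We write $\mathrm{TV}_{\mathcal G}$ for the total variation distance between the laws of $\mathcal G$ under $\mu$ and under $\gamma=\mathcal N(0,1)$. Both laws include the randomness of the data. Informally, our results are the following.

**Theorem 1 (Universality, Informal).** *For smooth bounded update functions, a delocalized teacher and every $\varepsilon>0$,*

$$
\mathrm{TV}_{\mathcal G}\le C d^{\varepsilon}\Big(|\kappa|\,\mathrm{sk}(\Theta)\,S^{3/2}+\frac{S^3}{\sqrt d}\Big).
$$

**Theorem 2 (Necessity, Informal).** *For single-index teachers, there is a loss for which $\mathrm{TV}_{\mathcal G}\to0$ forces $\kappa\,\mathrm{sk}(\Theta)\to0$. There are also a loss and a delocalized teacher for which any $\kappa\ne0$ changes the limiting expected test risk after $\lceil\log_2d\rceil$ steps.*

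Two-moment universality is therefore false in general at logarithmic times. But once $|\kappa|\,\mathrm{sk}(\Theta)$ is polynomially small, it holds for polynomial time, however unstable the dynamics may be. A teacher with i.i.d. symmetric sub-Gaussian rows has $\mathrm{sk}(\Theta)=O(d^{-1/2})$ in probability, and then the horizon is $\beta T\le d^{1/6-\varepsilon}$. The noise may be polynomially small, which also yields universality of noiseless gradient descent up to time $c\log d$.

### 1.1 Related Work

Universality for a fixed number of iterations is known for approximate message passing and general first-order methods (Bayati et al., 2015; Chen and Lam, 2021; Lovig et al., 2025; Gorini et al., 2026). On bounded time intervals it is known for gradient flow (Celentano et al., 2021) and for Langevin-type spin dynamics (Dembo and Gheissari, 2021; Dembo et al., 2021). Han (2025a) gives non-asymptotic bounds that allow a slowly growing number of iterations.

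Longer horizons have required additional structure. Li and Wei (2022) treat message passing with Gaussian noise, and Jones and Pesenti (2025) treat debiased power iteration. A recent preprint (arXiv:2612.23526) tracks Langevin algorithms for polynomial time in the spiked matrix model, using stability estimates for that model. The closest result is that of Han (2025b), for gradient descent with $n/d\to\infty$. It covers a small multiple of $\log d$ iterations for general non-convex losses, and longer runs when an associated population recursion can be controlled. Our theorem uses injected noise, but allows bounded $n/d$ and needs no such control. For one-pass SGD, Gheissari and Jagannath (2025) show that fluctuations can be non-universal even when the limiting ODE is universal.

Our proof uses several known techniques. Mou et al. (2018) bound the effect of one example on the *law* of non-convex SGLD polynomially in time, by embedding each step in a diffusion with frozen drift; see also Raginsky et al. (2017). Section 3 extends this kind of estimate to high derivatives in the entries of $X$. Dembo et al. (2021) combine Girsanov's formula with the Lindeberg method (Chatterjee, 2006). Lemma 1 is a version of the cumulant expansion (Khorunzhy et al., 1996). Expanding repeatedly to remove third-order terms is familiar in random matrix theory (Schnelli and Xu, 2022).

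### 1.2 Why Does the Third Moment Matter?

Each derivative of the law of SGLD in an entry of $X$ costs about $\sqrt{S/d}$. Replacing the $d^2$ entries one by one then gives a third-order error of $\sqrt d\,S^{3/2}$. We gain one factor of $\sqrt d$ because different entries push the weights in nearly orthogonal directions. This leaves $S^{3/2}$, which still does not vanish.

For general functions of the trajectory, the error really is of constant order. Take $n=d$, $\eta_0=\lambda=1$, $\beta=2$ and $\psi=-1$. The coordinates $w_j$ of $W_1$ are then i.i.d. with third moment $\kappa/\sqrt d$. So $d^{-1/2}\sum_jw_j^3$ has mean $\kappa$ and bounded variance, and one step already separates the laws of the weights, whatever the teacher.

The second factor of $\sqrt d$ must therefore come from the symmetry of $\mathcal G$. Non-Gaussian data have no rotational symmetry, but we can restore it in a few columns at a time by making those columns Gaussian. The third-order term of such a group depends only on odd moments of the teacher, and we arrange the groups so that these moments cancel.

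## 2 Preliminaries

**Notation:** $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ is the operator norm. The rows of $W_t$ are $w_{t,j}$, and $\mathbf e_j$ is a coordinate vector. For an entry $e=(i,j)$, $\partial_e$ is the derivative in $X_{ij}$. For a list $\alpha$ of entries, possibly with repetitions, $\partial_\alpha$ is the corresponding mixed derivative.

**Assumption A.** For some constant $K\ge2$:

1. $d/K\le n\le Kd$ and $k,k_0,k_1\le K$. The sub-Gaussian norm of $\mu$ is at most $K$.
2. $\Theta$ is deterministic, $\Theta^\top\Theta\succeq(d/K)I$ and $\max_j|\theta_j|\le K\log d$.
3. The maps $\psi_{t,i},\varphi_{t,i}$ are measurable and $C^{16}$ in $z$. Their $z$-derivatives of orders $0,\dots,16$ are bounded by $K$.
4. $1/K\le\lambda\le K$, $\;0<\eta_t\lambda\le1$, $\;\beta\ge1/K$ and $N\le d^K$.

Fix $\varepsilon\in(0,1)$. Constants $C$ depend only on $K$ and $\varepsilon$, and we may take $d$ large. We write $A\lesssim B$ or $A=\tilde O(B)$ when $|A|\le C(\log d)^CB$. Set

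$$
R=d^{\varepsilon/7},\qquad p=\lceil14/\varepsilon\rceil,\qquad \rho=\frac R{\sqrt d},\qquad \tau=\rho\sqrt S,\qquad \Gamma=1+\frac{\|X\|}{\sqrt d}.
$$

### 2.1 Moment expansion

Let $\mu_s=(1-s)\gamma+s\mu$ for $s\in[0,1]$. Suppose that the entries of $X$ are independent, each with a law from this family. Then $\|X\|\le C(\sqrt d+v)$ with probability at least $1-2e^{-v^2}$ (Vershynin, 2018, Theorem 4.4.5). In particular, every fixed moment of $\Gamma$ is bounded.

For a set $E$ of entries, define

$$
\mathcal D_E=\sum_{e\in E}\big(c_3\partial_e^3+c_4\partial_e^4\big),\qquad c_3=\frac\kappa6,\qquad c_4=\frac{\mathbb E_\mu x^4-3}{24}.
$$

**Lemma 1.** *Let the entries be independent. Let those in $E$ have law $\mu_s$, and let the others have fixed laws from the same family. Let $f(X)$ be $C^5$, with $f$ and its derivatives polynomially bounded. If $|\partial_e^5f|\le A\Gamma^{16}$ for all $e\in E$, then*

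$$
\Big|\frac{d}{ds}\mathbb Ef-\mathbb E\,\mathcal D_Ef\Big|\le CA|E| .
$$

The proof is in the appendix.

### 2.2 Steinitz lemma

We use the following result (Grinberg and Sevast'yanov, 1980). *Any finite family of vectors in $\mathbb R^D$ with norms at most $1$ and sum zero can be ordered so that every partial sum has norm at most $D$.*

## 3 Stability of SGLD in the Entries of the Data

Call a measurable function $\Psi$ of the trajectory *admissible* if $|\Psi|\le1$, and $\Psi=0$ unless $\max_{t,j}|w_{t,j}|\le R$. In this section we bound the derivatives of

$$
F_\Psi(X)=\mathbb E[\Psi\mid X].
$$

The matrix $X$ is fixed throughout, and $\|\cdot\|_p$ is the $L^p$ norm over the randomness of the algorithm.

### 3.1 Constructing the Likelihood

Let $U_t=(W_t,\sqrt d\,a_t)$, $h_t=\beta\eta_t/2$ and $\Delta Y_t=\frac\beta2\big(U_{t+1}-(1-\eta_t\lambda)U_t\big)$. Given the past, $\Delta Y_t$ has law $\mathcal N(h_tb_t,h_tI)$, where

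$$
b_t=-\frac1{\sqrt d}\sum_i\big(x_i\psi_{t,i}^\top,\;\varphi_{t,i}\big).
$$

Redefine $b_t=0$ whenever $W_t$ has a row of norm greater than $R$. This does not change $F_\Psi$, because the transition densities are unchanged on the support of $\Psi$. Relative to the dynamics with $b\equiv0$, the trajectory has density

$$
L=\exp\sum_t\Big(\langle b_t,\Delta Y_t\rangle-\tfrac12h_t|b_t|^2\Big).
$$

We differentiate $L$ in $X$ with the trajectory held fixed. The drift and its $X$-derivatives are bounded uniformly over trajectories, and locally uniformly in $X$. So we may differentiate under the integral. For lists of length at most $16$,

$$
\partial_\alpha F_\Psi=\mathbb E[\Psi D_\alpha\mid X],\qquad D_\alpha=\frac{\partial_\alpha L}{L}.\tag{2}
$$

Now realize the increments $\Delta Y_t$ by a process $dY=b\,du+dB$, with $b$ frozen on consecutive intervals of length $h_t$. The total time is at most $S$. The running likelihood is an explicit smooth function of $X$, and satisfies $dL=L\langle b,dY\rangle$. Leibniz's rule gives

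$$
d(\partial_\alpha L)=\sum_{\sigma\subseteq\alpha}\partial_{\alpha\setminus\sigma}L\,\langle\partial_\sigma b,dY\rangle,
$$

where $\sigma$ ranges over the sublists of $\alpha$. Itô's formula for the quotient then yields

$$
dD_\alpha=\sum_{\emptyset\ne\sigma\subseteq\alpha}D_{\alpha\setminus\sigma}\,\langle\partial_\sigma b,dB\rangle .\tag{3}
$$

Here $D_\emptyset=1$, and every other $D_\alpha$ starts at $0$.

The drift is a sum of functions of single rows of $X$. Hence $\partial_\sigma b=0$ unless $\sigma=((i,j_1),\dots,(i,j_r))$ lies in one row. In that case, let $v_j=(w_{t,j},\theta_j)$. Unless the drift has been set to zero, we have $|v_j|\lesssim R$ and

$$
\begin{aligned}
-\partial_\sigma b={}&d^{-(r+1)/2}\Big(x_i\,\nabla_z^r\psi_{t,i}[v_{j_1},\dots,v_{j_r}]^\top,\;\nabla_z^r\varphi_{t,i}[v_{j_1},\dots,v_{j_r}]\Big)\\
&+d^{-r/2}\sum_{m=1}^r\Big(\mathbf e_{j_m}\nabla_z^{r-1}\psi_{t,i}[(v_{j_{m'}})_{m'\ne m}]^\top,\;0\Big).
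\end{aligned}\tag{4}
$$

### 3.2 A Single Derivative

**Lemma 2.** *If $\alpha$ has length $q\le16$, then $\|D_\alpha\|_p\lesssim(\Gamma\tau)^q$ at all times. In particular, $|\partial_\alpha F_\Psi|\lesssim(\Gamma\tau)^q$ for admissible $\Psi$.*

*Proof.* Since $|x_i|\le\|X\|$, formula (4) gives $|\partial_\sigma b|\lesssim\Gamma\rho^r$ for $\sigma$ of length $r$. Apply the Burkholder–Davis–Gundy and Minkowski inequalities to (3). By induction on $q$,

$$
\|D_\alpha\|_p\lesssim\sum_{r=1}^q\sqrt S\,\Gamma\rho^r(\Gamma\tau)^{q-r}\lesssim(\Gamma\tau)^q,
$$

because $\sqrt S\rho^r\le\tau^r$. The second claim follows from (2). ∎

### 3.3 Sums of Derivatives

A *system of windows* is a family of nonempty sets of columns $J_l$, with $|J_l|\lesssim1$, such that each column lies in one or two of them. The next lemma saves a factor of $\sqrt d$ over the triangle inequality.

**Lemma 3.** *Fix a system of windows. Consider a family of lists $\alpha$ of length $1\le q\le16$, each with all its columns in one window. Suppose that each entry of $X$ occurs in at most $M$ of the lists. Then, for coefficients $|c_\alpha|\le1$ and admissible $\Psi$,*

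$$
\Big|\sum_\alpha c_\alpha\partial_\alpha F_\Psi\Big|\lesssim M d^{3/2}(\Gamma\tau)^q .
$$

*Proof.* Let $\mathcal B_r$ be the set of lists of length $r$ that lie in one row and one window. Each row and each column occurs in $\tilde O(d)$ members of $\mathcal B_r$, and $|\mathcal B_r|\lesssim d^2$. We first show that, for all real numbers $(g_\sigma)_{\sigma\in\mathcal B_r}$,

$$
\Big|\sum_{\sigma\in\mathcal B_r}g_\sigma\partial_\sigma b\Big|^2\lesssim\Gamma^2d\rho^{2r}\sum_\sigma g_\sigma^2 .\tag{5}
$$

The first line of (4) contributes $d^{-(r+1)/2}(X^\top A,\mathbf 1^\top A')$, where row $i$ of $(A,A')$ collects the terms with $\sigma$ in row $i$. Cauchy–Schwarz in each row gives $|A|^2+|A'|^2\lesssim dR^{2r}\sum g_\sigma^2$. Since $\|X\|^2+n\lesssim d\Gamma^2$, this contribution satisfies (5).

In the contribution of the second line, row $j$ is a sum of $\tilde O(d)$ terms of size $\tilde O(\rho^r|g_\sigma|)$. Each $\sigma$ contributes to at most $r$ rows. Cauchy–Schwarz in each row completes the proof of (5).

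By (3), $\sum_\alpha c_\alpha D_\alpha$ is a stochastic integral with integrand $\sum_{r=1}^q\sum_{\sigma\in\mathcal B_r}g_\sigma\partial_\sigma b$. Each $g_\sigma$ is a sum of at most $2^qM$ terms $c_\alpha D_{\alpha\setminus\sigma}$, because $\alpha$ must contain the first entry of $\sigma$. Lemma 2 gives $\|g_\sigma\|_2\lesssim M(\Gamma\tau)^{q-r}$. The Itô isometry and (5) now give

$$
\Big\|\sum_\alpha c_\alpha D_\alpha\Big\|_2^2\lesssim\sum_{r=1}^qS\cdot\Gamma^2d\rho^{2r}\cdot d^2M^2(\Gamma\tau)^{2(q-r)}\lesssim M^2d^3(\Gamma\tau)^{2q}.
$$

The claim follows from (2). ∎

## 4 Universality under Two Moments

The main task is to bound the expectation of $\sum_e\partial_e^3F_\Psi$. We split this operator into local pieces that vanish for Gaussian columns, and then estimate the cost of making those columns Gaussian.

### 4.1 Constructing the Local Identities

For a symmetric $3$-tensor $H$ on $\mathbb R^d$, define a differential operator and a pair of teacher moments:

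$$
\begin{aligned}
Q_H&=\sum_{i=1}^n\sum_{j,j',j''}H_{jj'j''}\,\partial_{ij}\partial_{ij'}\partial_{ij''},\\
\mathsf m(H)&=\Big(\sum_{j,j',j''}H_{jj'j''}\,\theta_j\otimes\theta_{j'}\otimes\theta_{j''},\;\;\sum_{j,j'}H_{jj'j'}\,\theta_j\Big).
\end{aligned}
$$

Thus $\mathsf m(y^{\otimes3})=\big((\Theta^\top y)^{\otimes3},|y|^2\Theta^\top y\big)$. The tensor $H=\sum_j\mathbf e_j^{\otimes3}$ gives $Q_H=\sum_e\partial_e^3$.

For a set $J$ of columns, let $\mathcal O_J$ be the group of orthogonal matrices $O$ that fix $\Theta$ and every $\mathbf e_j$ with $j\notin J$. It acts on trajectories by $W_t\mapsto OW_t$, and this action leaves $\mathcal G$ unchanged.

**Lemma 4.** *Let $\Psi$ be admissible and $\mathcal O_J$-invariant. Let $H$ be supported on $J^3$, with $\mathsf m(H)=0$. If the columns in $J$ are independent standard Gaussian vectors and the other columns are fixed, then $\mathbb E\,Q_HF_\Psi=0$.*

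*Proof.* Let $O\in\mathcal O_J$. Replacing $x_i,W_0,\Xi_t$ by $Ox_i,OW_0,O\Xi_t$ in (1) replaces $W_t$ by $OW_t$ and preserves $a_t$. Hence $F_\Psi(XO^\top)=F_\Psi(X)$. The law of $X$ is also invariant. So the cubic form

$$
y\mapsto\mathbb E\,Q_{y^{\otimes3}}F_\Psi,\qquad y\in\mathbb R^J,
$$

is $\mathcal O_J$-invariant.

Write $y=y_\parallel+y_\perp$, where $y_\parallel$ is the projection on the column span of the submatrix $\Theta_J$. The group acts as the full orthogonal group on $y_\perp$. An invariant cubic form is therefore a cubic form in $y_\parallel$, plus $|y_\perp|^2$ times a linear form in $y_\parallel$.

Now $y_\parallel$ is linear in $\Theta^\top y$, and $|y_\perp|^2=|y|^2-|y_\parallel|^2$. So our form is a linear function of $\mathsf m(y^{\otimes3})$. The tensors $y^{\otimes3}$ span the symmetric tensors, and hence $\mathbb E\,Q_HF_\Psi$ is a linear function of $\mathsf m(H)$. ∎

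**Lemma 5.** *There are a system of at most $d$ windows $J_l$ and symmetric tensors $H_l,H_l'$ supported on $J_l^3$ such that*

$$
\sum_j\mathbf e_j^{\otimes3}=\sum_l(H_l+H_l'),\qquad \mathsf m(H_l)=0,\qquad |H_l|\lesssim1,\qquad |H_l'|\lesssim\mathrm{sk}(\Theta).
$$

*Proof.* Apply the Steinitz lemma to the vectors $(\theta_j^{\otimes3},\theta_j,\theta_j^{\otimes2})$, with their average subtracted. This orders the columns so that all partial sums have norm at most some $V\lesssim1$. Let $q_0=\lceil K(2V+1)\rceil+k_0+1$. Cut the ordering into consecutive blocks $I_1,\dots,I_{l_*}$ with sizes between $q_0$ and $2q_0$. Every block $I$ satisfies

$$
\Theta_I^\top\Theta_I\succeq(q_0/K-2V)\,\mathrm{Id}\succeq\mathrm{Id}.
$$

We claim that each block $I=I_l$ admits a linear right inverse $\Lambda_l$ of $\mathsf m$, of norm $\tilde O(1)$, whose values are supported on $I^3$. Let a symmetric tensor $m_3$ and a vector $m_1$ be given, and put $P=\Theta_I(\Theta_I^\top\Theta_I)^{-1}$. Then $\|P\|\le1$, and $\mathsf m(P^{\otimes3}m_3)=(m_3,m')$ with $|m'|\lesssim|m_3|$.

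Since $|I|>k_0$, there is a unit vector $y\in\mathbb R^I$ with $\Theta^\top y=0$. The vector $g=P(m_1-m')$ is orthogonal to $y$. Therefore

$$
\Lambda_l(m_3,m_1)=P^{\otimes3}m_3+g\otimes y\otimes y+y\otimes g\otimes y+y\otimes y\otimes g
$$

has moments $(m_3,m_1)$. This proves the claim.

Let $\bar m=d^{-1}\sum_j(\theta_j^{\otimes3},\theta_j)$, so that $|\bar m|\le\mathrm{sk}(\Theta)\lesssim1$. Let $r_l$ be the sum of $(\theta_j^{\otimes3},\theta_j)-\bar m$ over the first $l$ blocks. Then $|r_l|\le V$ and $r_0=r_{l_*}=0$. With $I_0=\emptyset$ and $\Lambda_0=0$, define $J_l=I_{l-1}\cup I_l$ and

$$
H_l'=\Lambda_l(|I_l|\bar m),\qquad
H_l=\sum_{j\in I_l}\mathbf e_j^{\otimes3}-H_l'-\Lambda_l(r_l)+\Lambda_{l-1}(r_{l-1}).
$$

Then $\mathsf m(H_l)=(r_l-r_{l-1})-r_l+r_{l-1}=0$. The last two terms of $H_l$ telescope when summed over $l$, and the norm bounds follow from that of $\Lambda_l$. ∎

### 4.2 Restricting to Delocalized Trajectories

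Section 3 requires a cutoff on the rows of $W_t$, and such a cutoff is not rotation invariant. We choose one that loses little when it is made invariant in a window. Fix the windows of Lemma 5, and define

$$
\bar w_j=\max_{t\le N}|w_{t,j}|,\qquad Z=\sum_j(\bar w_j/R)^p,\qquad \chi=(1-Z)_+,\qquad \chi_l=\min_{O\in\mathcal O_{J_l}}\chi\circ O .
$$

Both $\chi$ and $\chi_l$ are admissible, and $0\le\chi_l\le\chi$. Moreover, $\chi_l$ is $\mathcal O_{J_l}$-invariant.

**Lemma 6.** *Every trajectory satisfies $\sum_l(\chi-\chi_l)\lesssim1$. For Gaussian data, $\mathbb E(1-\chi)\lesssim1/d$.*

The proof is in the appendix.

### 4.3 Estimating the Third-Order Term

Put

$$
\zeta=d\tau^3,\qquad \delta_0=\sqrt d\,\zeta^2=\frac{R^6S^3}{\sqrt d}.
$$

We may assume $\delta_0\le1$, since the final bound is otherwise trivial. Then $\zeta\le1$ and $d^{-1/2}\le\tau\le1$. Also $\sqrt d\,\zeta=R^3S^{3/2}\ge R$. It follows that

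$$
d^{3/2}\tau^4\le\delta_0,\qquad d^2\tau^5\le\delta_0,\qquad d\zeta^4\le\delta_0,\qquad R\zeta\le\delta_0 .\tag{6}
$$

Let $\Phi$ be a measurable function of $\mathcal G$ with values in $[0,1]$, and set $F=F_{\Phi\chi}$. Write $\mathbb E_s$ for expectation when all entries have law $\mu_s$.

**Lemma 7.** *For every $s\in[0,1]$,*

$$
\Big|\mathbb E_s\sum_e\partial_e^3F\Big|\lesssim\mathrm{sk}(\Theta)R^3S^{3/2}+\delta_0 .
$$

*Proof.* Split the operator by Lemma 5. Lemma 3, with $M\lesssim1$, gives

$$
\Big|\mathbb E_s\sum_lQ_{H_l'}F\Big|\lesssim\mathrm{sk}(\Theta)\,d^{3/2}\tau^3=\mathrm{sk}(\Theta)R^3S^{3/2}.
$$

It remains to bound $\mathbb E_s\sum_lQ_lF$, where $Q_l=Q_{H_l}$.

Let $\mathcal D_l=\mathcal D_{[n]\times J_l}$ and $F_l=F_{\Phi\chi_l}$. For $0\le\nu\le3$, the operator $\mathcal D_l^\nu Q_l$ is a sum of $\tilde O(d^{\nu+1})$ mixed derivatives. Their coefficients are $\tilde O(1)$, and their orders lie between $3\nu+3$ and $4\nu+3$.

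*Step 1: making one window Gaussian.* Fix $l$. Give the entries in the columns $J_l$ the law $\mu_{s'}$, and all other entries the law $\mu_s$. Let $g_\nu(s')$ be the expectation of $\mathcal D_l^\nu Q_lF_l$ under this measure. Lemma 2 gives $|g_\nu|\lesssim\zeta^{\nu+1}$. Lemmas 1 and 2 give

$$
g_\nu'=g_{\nu+1}+\tilde O(d\tau^5\zeta^{\nu+1}),\qquad\nu=0,1,2 .
$$

No derivative of order above $16$ is involved.

By Lemma 4, $g_0(0)=0$. Integrating the three relations from $s$ down to $0$, we obtain

$$
0=g_0(s)-s\,g_1(s)+\tfrac12s^2g_2(s)+\tilde O(\zeta^4+d\tau^5\zeta).
$$

Set $P_l=(1-s\mathcal D_l+\frac12s^2\mathcal D_l^2)Q_l$. Summing over the at most $d$ windows and using (6),

$$
\Big|\sum_l\mathbb E_sP_lF_l\Big|\lesssim\delta_0 .\tag{7}
$$

*Step 2: returning to a common cutoff.* Fix $X$. Lemma 2 gives $\|P_lL/L\|_p\lesssim\Gamma^{11}\zeta$. By (2) and Lemma 6,

$$
\sum_l|P_l(F-F_l)|\le\mathbb E\Big[\sum_l(\chi-\chi_l)\cdot\max_l\Big|\frac{P_lL}{L}\Big|\;\Big|\;X\Big]\lesssim d^{1/p}\,\Gamma^{11}\zeta .
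$$

Since $d^{1/p}\le R$, (6) shows that (7) also holds with $F$ in place of every $F_l$.

*Step 3: cancellation across windows.* All terms now involve the same function and the same measure, so Lemma 3 applies. A given entry of $X$ occurs in $\tilde O(d^\nu)$ of the lists that make up $\sum_l\mathcal D_l^\nu Q_l$. Indeed, its column leaves at most two choices of $l$, and its row must be one of the $\nu+1$ row indices. Grouping the lists by length, we find for $\nu=1,2$ that

$$
\Big|\mathbb E_s\sum_l\mathcal D_l^\nu Q_lF\Big|\lesssim d^{\nu+3/2}\tau^{3\nu+3}=\sqrt d\,\zeta^{\nu+1}\le\delta_0 .
$$

Subtracting these terms from $\sum_l\mathbb E_sP_lF$ leaves $|\mathbb E_s\sum_lQ_lF|\lesssim\delta_0$. ∎

We can now state the main result in full.

**Theorem 3.** *Under Assumption A, for every $\varepsilon\in(0,1)$ there is $C=C(K,\varepsilon)$ such that*

$$
\mathrm{TV}_{\mathcal G}\le\delta:=Cd^\varepsilon\Big(|\kappa|\,\mathrm{sk}(\Theta)\,S^{3/2}+\frac{S^3}{\sqrt d}\Big).
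$$

*Moreover, under $\mu$, $\max_{t,j}|w_{t,j}|\le d^{\varepsilon/7}$ with probability at least $1-\delta$.*

*Proof.* Lemmas 1 and 2, applied to all entries, give

$$
\frac d{ds}\mathbb E_sF=\frac\kappa6\,\mathbb E_s\sum_e\partial_e^3F+c_4\,\mathbb E_s\sum_e\partial_e^4F+\tilde O(d^2\tau^5).
$$

The fourth-order term is $\tilde O(d^{3/2}\tau^4)$ by Lemma 3. Use Lemma 7 and (6), and integrate over $s$. This gives

$$
|\mathbb E_\mu[\Phi\chi]-\mathbb E_\gamma[\Phi\chi]|\lesssim\delta_1:=|\kappa|\,\mathrm{sk}(\Theta)R^3S^{3/2}+\delta_0 .
$$

Taking $\Phi=1$ and using Lemma 6, we get $\mathbb E_\mu(1-\chi)\lesssim\delta_1$. This bounds the probability that some row exceeds $R$. It also lets us remove $\chi$ under both laws, so $|\mathbb E_\mu\Phi-\mathbb E_\gamma\Phi|\lesssim\delta_1$ for every $\Phi$. Finally, $R^6=d^{6\varepsilon/7}$, and the logarithmic factors are absorbed in $d^\varepsilon$. ∎

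The theorem has two consequences, both proved in the appendix. Let $h(z,a)$ be an evaluation loss satisfying Assumption A.3. The training risk at step $t$ is $n^{-1}\sum_ih(z_{t,i},a_t)$. The test risk is the expectation of $h$ on a fresh example from the training distribution.

**Corollary 1 (Learning curves).** *The runs under $\mu$ and $\gamma$ can be coupled so that the following holds with probability at least $1-C\delta$. At every step $t<N$, the test risks differ by at most $Cd^{\varepsilon-1/2}$, and the training risks differ by at most $C\log d/\sqrt{\beta\eta_td}$.*

**Corollary 2 (No injected noise).** *Suppose in addition that $\psi_{t,i},\varphi_{t,i}$ are $K$-Lipschitz in $a$, and that $|\kappa|\,\mathrm{sk}(\Theta)\le d^{-1/4}$. There is $c=c(K)>0$ such that the following holds for $T\le c\log d$. The runs of (1) with $\beta=\infty$ under $\mu$ and $\gamma$ can be coupled so that, with probability at least $1-Cd^{-c}$, all entries of their summaries differ by at most $Cd^{-c}$.*

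## 5 Necessity of the Skewness Condition

In this section $n=d$, $\lambda=\eta_t=1$, $\beta=2$ and $a_0=0$. The teacher is a single vector with $\sum_j\theta_j^2=d$ and $|\theta_j|\le K$. Put $m_r=d^{-1}\sum_j\theta_j^r$, so that $\mathrm{sk}(\Theta)=|m_1|+|m_3|$. The label is $y=\sin u^*$, where $u^*=\Theta^\top x/\sqrt d$.

For a single entry $x$ and small real $v$, we have

$$
\log\mathbb Ee^{\mathrm ivx}=-v^2/2-\mathrm i\kappa v^3/6+O(v^4),\qquad \mathbb E(x^2-1)e^{\mathrm ivx}=\mathrm i\kappa v+O(v^2).
$$

Multiplying over the coordinates and taking imaginary parts gives

$$
\mathbb Ey=-\frac{\kappa m_3}{6\sqrt{ed}}+O(1/d),\qquad \mathbb E(x_j^2-1)y=\frac{\kappa\theta_j}{\sqrt{ed}}+O(1/d).\tag{8}
$$

These shifts have the same order as the fluctuations of an empirical average. A saddle amplifies both at the same rate.

**Theorem 4.**

*(a) For the loss $\ell=-u_1-(u_2+a)y$ and $N=1$,*

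$$
|\kappa|\,\mathrm{sk}(\Theta)\le C\big(\sqrt{\mathrm{TV}_{\mathcal G}}+d^{-1/2}\big).
$$

*(b) Let $\theta_j=1$ for all $j$, and let $N=\lceil\log_2d\rceil$. Let $f(a)=\max(-1,\min(2a,2))$ and $\ell=-\int_0^af-ay$. For fixed $\mu$, the test risk of $\ell$ at step $N$ converges in law to a variable with values $-3$ and $-3/4$. The value $-3$ has probability*

$$
\mathbb P\Big(\mathcal N\Big(-\frac{\kappa}{6\sqrt e},\;\frac{1-e^{-2}}2+\frac13\Big)>0\Big),
$$

*which equals $1/2$ only when $\kappa=0$.*

The gradients of both losses satisfy Assumption A.3.

*Proof.* (a) The two columns of $W_1$ are

$$
w^{(1)}=d^{-1/2}\sum_ix_i+\Xi^{(1)},\qquad w^{(2)}=d^{-1/2}\sum_iy_ix_i+\Xi^{(2)}.
$$

The variables $Z_1=\sqrt d\,a_1$ and $Z_2=\langle w^{(1)},w^{(2)}\rangle/\sqrt d$ are functions of $\mathcal G$. We have $\mathbb EZ_1=\sqrt d\,\mathbb Ey$ and $\mathbb EZ_2=d^{-1/2}\,\mathbb E|x|^2y$. So (8) gives

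$$
\mathbb EZ_1=-\frac{\kappa m_3}{6\sqrt e}+O(d^{-1/2}),\qquad \mathbb E(Z_2-Z_1)=\frac{\kappa m_1}{\sqrt e}+O(d^{-1/2}).
$$

Both means are zero for Gaussian data.

We next bound the variances. Clearly $\operatorname{Var}Z_1\le2$. Let $w_{-i}$ denote a column with the $i$-th summand removed. It is independent of $x_i$, and $\mathbb E|w_{-i}|^2\le Cd$ by the operator norm bound. Example $i$ contributes

$$
d^{-1/2}\langle x_i,w^{(2)}_{-i}\rangle+d^{-1/2}y_i\langle x_i,w^{(1)}_{-i}\rangle+y_i|x_i|^2/d
$$

to $\sqrt d\,Z_2$, and this has a bounded second moment. Resampling the noise coordinates one at a time gives mean squared changes that sum to at most $Cd$. The Efron–Stein inequality therefore gives $\operatorname{Var}Z_2\le C$.

Under a maximal coupling of the two summaries, Cauchy–Schwarz bounds each difference of means by $C\sqrt{\mathrm{TV}_{\mathcal G}}$. This proves (a).

(b) The recursion is $a_{t+1}=f(a_t)+\bar y+\xi_t/\sqrt d$, where $\bar y$ is the average label. With probability tending to one, $|\bar y+\xi_t/\sqrt d|\le d^{-2/5}$ for all $t<N$. On this event, $|a_t|\le2^td^{-2/5}\le1/2$ up to time $t_0=\lfloor\frac14\log_2d\rfloor$. So the recursion is linear until then, and

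$$
2^{-t_0}\sqrt d\,a_{t_0}=\sum_{t<t_0}2^{-t-1}\big(\sqrt d\,\bar y+\xi_t\big).
$$

By (8) and the central limit theorem, the right side converges to the normal law in the statement. In particular, $|a_{t_0}|\ge d^{-1/3}$ with probability tending to one.

From then on the sign of $a_t$ does not change. If it is positive, then $a_{t+1}\ge\min(\frac32a_t,1)$. If it is negative, then $|a_{t+1}|\ge\min(\frac32|a_t|,\frac12)$. Since $\frac34\log_2\frac32>\frac13$, we reach $a_{N-1}\ge1$ or $a_{N-1}\le-\frac12$, respectively. Hence $a_N$ is within $d^{-2/5}$ of $2$ or of $-1$. As $\mathbb Ey\to0$, the corresponding risks tend to $-3$ and $-3/4$. ∎

## 6 Conclusion

For non-convex SGLD in the proportional regime, we have identified what can break two-moment universality at logarithmic times: the third moment of the data, multiplied by the first and third moments of the teacher. When this product is polynomially small, overlaps and learning curves are universal for polynomial time. When it is of constant order, it can change the probability of reaching each minimum.

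Several questions remain open. We do not know whether the exponent $1/6$ is optimal. The proof uses independent entries, bounded width and bounded derivatives, and without injected noise it reaches only time $c\log d$. Finally, Theorem 3 reduces general data to Gaussian data at the same finite $d$. It does not assert that the deterministic mean-field equations remain accurate for that long.

## A Appendix

### A.1 Omitted Proofs in Section 2

**Proof of Lemma 1.** Differentiating the product measure gives a sum over $e\in E$. In the term for $e$, that entry is integrated against $\mu-\gamma$. Fix the other entries, and regard $f$ as a function of this entry $x$. Consider the linear functional

$$
\mathcal Rf=\int f\,d(\mu-\gamma)-\int(c_3f'''+c_4f'''')\,d\mu_s .
$$

It vanishes on $1,x,x^2$ because the first two moments match. It vanishes on $x^3$ and $x^4$ by the choice of $c_3,c_4$, since $\mu_s$ is centered. We may therefore subtract from $f$ its Taylor polynomial of degree four at $0$.

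Let $\Gamma_0$ be the value of $\Gamma$ when the entry is set to zero. The Taylor remainder and its first four derivatives are bounded by $A(\Gamma_0+|x|)^{16}(1+|x|)^5$. Hence $|\mathcal Rf|\le CA\Gamma_0^{16}$. Since $\Gamma_0\le2\Gamma$, averaging over the other entries and summing over $e$ proves the lemma. ∎

### A.2 Omitted Proofs in Section 4

**Proof of Lemma 6.** If $Z\ge1$, then $\chi=\chi_l=0$. Suppose that $Z<1$. A matrix in $\mathcal O_{J_l}$ changes only the rows in $J_l$, and each new row has norm at most $\sum_{j\in J_l}\bar w_j$. Hence

$$
\chi-\chi_l\le|J_l|\Big(\sum_{j\in J_l}\bar w_j/R\Big)^p\le|J_l|^p\sum_{j\in J_l}(\bar w_j/R)^p .
$$

Each column lies in at most two windows, so the sum over $l$ is $\tilde O(Z)=\tilde O(1)$.

For the second claim, unroll (1) to write $W_t$ as a Gaussian part plus a drift part. The Gaussian part has i.i.d. entries of variance at most $\max(1,2/(\beta\lambda))$. The drift part is a combination of matrices of norm at most $C\Gamma\sqrt d$, with nonnegative weights that sum to at most $1/\lambda$. So $|W_t|/\sqrt d$ has $L^q$ norm at most $C\sqrt q$ for every $q\ge2$.

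Let $\Pi$ be the projection on the column span of $\Theta$. Row $j$ of $\Pi W_t$ has norm at most $\sqrt K\,|\theta_j||W_t|/\sqrt d$. For Gaussian data, the law of $W_t$ is invariant under all orthogonal maps that fix $\Theta$. Thus each column of $(I-\Pi)W_t$ is, given its length, uniform on a sphere in dimension $d-k_0$. Its coordinates have conditional $L^q$ norm at most $C\sqrt{q/d}$ times that length.

Together these bounds show that $|w_{t,j}|$ has $L^q$ norm at most $Cq\log d$. Take $q=\max(p,\log d)$, so that $(N+1)^{1/q}\le C$. Then $\mathbb E\bar w_j^p\lesssim1$, and

$$
\mathbb E(1-\chi)\le\mathbb EZ\lesssim dR^{-p}\le1/d .\qquad∎
$$

**Proof of Corollary 1.** Add to $a$ a coordinate $a'$ whose update function is $h$, and on which no update function depends. Apply Theorem 3 to the enlarged system. Couple the two runs so that their summaries agree except with probability $C\delta$.

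By (1),

$$
\frac1d\sum_ih(z_{t,i},a_t)=\frac{(1-\eta_t\lambda)a'_t-a'_{t+1}}{\eta_t}+\sqrt{\frac2{\beta\eta_td}}\;\xi'_t .
$$

With probability at least $1-C/d$, every $|\xi_t'|$ in both runs is at most $\log d$. This proves the claim for training risks.

The test risk under a Gaussian example is a function of $\mathcal G$. Replace the coordinates of that example one at a time by variables of law $\mu$. A third-order Taylor expansion bounds the total change by $Cd^{-3/2}\sum_j(|w_{t,j}|+|\theta_j|)^3$. On the delocalization event of Theorem 3, this is at most $Cd^{\varepsilon-1/2}$. ∎

**Proof of Corollary 2.** Take $\beta=d^{1/12}$ and $T\le\log d$. Theorem 3, with $\varepsilon=1/100$, couples the two noisy runs so that their summaries agree except with probability $Cd^{-1/9}$.

Compare each noisy run with the noiseless run on the same data and initialization. Except with exponentially small probability, we have $\Gamma\le C$, all weight matrices have norm at most $C\sqrt d$, and all partial sums of the noise injected into $U_t$ have norm at most $C\sqrt{dT/\beta}$.

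On this event the drift in (1) is $C$-Lipschitz in $U=(W,\sqrt d\,a)$. The discrete Grönwall inequality bounds the distance between the noisy and noiseless iterates by $Ce^{CT}\sqrt{dT/\beta}$. The entries of their summaries therefore differ by at most $Ce^{CT}\sqrt T\,d^{-1/24}$. For $T\le c\log d$ with $c$ small enough, this is at most $Cd^{-c}$. ∎
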